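# The Value of a Non-Colluding Federator in Objective-Hiding Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In objective-hiding federated learning, introduced by Egger, Urbanke and Bitar, each of $T$ objectives is assigned to $\rho$ of $n$ clients, and a federator retrieves the sum of the results for one objective. Any $z_s$ clients must learn nothing about the others' data, any $z_q\ge1$ clients nothing about the choice, and the federator nothing but its sum. These requirements assume that the federator joins no coalition of clients. We determine how much communication this assumption saves.

We allow arbitrary interactive protocols among honest-but-curious parties, with perfect privacy, no pre-shared randomness, and long independent uniform inputs. For all $z_s,z_q<n$, as $T\to\infty$, the least total communication per objective is
$$\rho+\frac{(\rho-1)z_s}{n-1}+\frac{\min\{n,z_s+z_q\}-1}{n-z_q}$$
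times the length of one result, both for the best task assignment and for a random one. We also find the exact constant when the federator may collude with $z_s$ clients. It is strictly larger if $z_s\ge1$, can be larger by a factor of order $n$, and is infinite if $z_s+z_q\ge n$. A protocol whose federator has traffic $o(T)$ pays the larger constant even if the federator never colludes. For $\rho=n$ and $z_q\le z_s$, we obtain both optima for every $T\ge2$.

## I. Introduction

Egger, Urbanke and Bitar [1] study a federator that wants to learn from its clients without telling them what it wants to learn. Each of $T$ candidate objectives is assigned to $\rho$ clients, who train a model for it and label a public dataset. The clients secret-share the labels among themselves. The federator then obtains the aggregated labels of one objective by private information retrieval (PIR). In units of one label vector, the protocol of [1] costs
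$$\frac{2T\rho(\rho-1)+2n}{\rho-z_s-z_q+1}$$
and requires $z_s+z_q<\rho$. No lower bound is given there.

The model of [1] has an unusual feature. Secure aggregation normally protects against a server together with some clients, whereas [1] protects against the two separately. Yet the federator plays no part in the sharing stage, which dominates the cost. This suggests our question: *What is it worth to know that the federator does not collude, and what must a protocol do to profit from it?*

We answer it by finding the optimal cost with and without the assumption. All results concern the model of Section III, and the lower bounds cover nonlinear protocols with any number of rounds.

- **Non-colluding federator (Theorem 1).** We prove a lower bound for every assignment. It is attained, up to a term independent of $T$, whenever all pairs of clients share equally many objectives. No condition on $z_s+z_q$ is needed, and raising $z_s$ from $0$ to $n-1$ at most doubles the optimal cost per objective.
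- **Colluding federator (Theorem 2).** The problem is solvable exactly when $z_s+z_q<n$. We again prove a lower bound for every assignment. It is attained, up to a term independent of $T$, when all $\rho$-sets of clients are used equally often. The scheme codes across objectives by means of exterior powers.
- **The price of a good PIR rate (Theorem 3).** If the federator's traffic is $o(T)$, the bound for a colluding federator applies to a non-colluding one too. Thus a share-then-query protocol whose PIR rate stays bounded away from zero cannot beat the colluding optimum as $T\to\infty$.

For example, when $z_q=1$ and $z_s=n-2$, the optimal cost per objective is $(n-1)\rho$ with collusion and less than $2\rho$ without.

## II. Related Work

*a) Secure summation.* Chor and Kushilevitz [2] counted the messages needed to compute one sum privately. Yi, Zhu, Wan and Tang [3] found the capacity of secure aggregation when key distribution is charged. Closest to our converses is the work of Sun [4], who determined the capacity of interactive secure summation, including variants in which all parties or a server learn the sum. Among $n$ users with threshold $z$, one sum costs $n(n-1)/(n-z)$. Averaging over honest sets, Shearer-type counting of links, and comparing the entropy of the transcript with that of the inputs all appear there. These works have one sum and no hidden choice, and their servers may collude. Partial and full collusion are contrasted for one sum over a hierarchical network in [5]. Demand privacy for linear combinations of the users' inputs is studied in [6].

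*b) PIR.* Besides its own scheme, [1] adapts graph-based PIR [7] and star-product PIR [8]. Our query stage is the usual product of a storage polynomial and a query polynomial, as in [8], [9].

*c) Lower bounds from hidden choices.* Lemma 3 adapts the single-server PIR bound of [10]. Hidden choices are also used to force communication in multi-party computation in [11], [12]. Our new converse tools are Lemmas 4 and 5, which tie the two thresholds together through one monotone sequence of entropies.

*d) Coding tools.* We use resharing [13] and packed secret sharing [14]. Handing masks to a party that does not collude is folklore. Recursive constructions and exterior powers resembling those of Section VI are known for regenerating codes [15], [16].

## III. Preliminaries and System Model

**Notation.** Party $0$ is the federator and $[n]=\{1,\dots,n\}$ is the set of clients. Throughout, $n,T\ge2$, $1\le\rho\le n$, $0\le z_s\le n-1$ and $1\le z_q\le n-1$. We put
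$$m=n-z_s,\qquad r=n-z_q,\qquad \bar r=n-z_s-z_q,\qquad z=\max\{z_s,z_q\},$$
$$\gamma=\frac{\min\{n,z_s+z_q\}-1}{r},\qquad \pi=1-\binom{z_s}{\rho}\Big/\binom{n}{\rho}.$$
Thus $\pi$ is the probability that a fixed $\rho$-set is not contained in a uniformly random $z_s$-set of clients.

**Task Assignment.** An assignment is a list $\mathcal G=(e_1,\dots,e_T)$ of $\rho$-subsets of $[n]$, with repetitions allowed. It is *balanced* if all pairs of clients lie in equally many $e_t$. It is *complete* if all $\rho$-subsets occur equally often. Complete assignments are balanced, and so is every block design.

Client $i\in e_t$ holds $Y_i^{(t)}\in\mathbb F_q^L$. As in the rate calculation of [1], these inputs are independent and uniform. Let $Y_i$ collect the inputs of client $i$, and let $Y$ collect all inputs. Put $S^{(t)}=\sum_{i\in e_t}Y_i^{(t)}$ and $S=(S^{(t)})_{t\in[T]}$. The federator wants $S^{(j)}$. Sizes and entropies are measured in units of $L\log q$ bits.

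**Protocols.** Any two parties have a private link, so a client may help with objectives for which it has no input. Let $U_i$ consist of the inputs and the finitely many private coins of party $i$. The variables $U_0,\dots,U_n$ are independent.

A protocol is a finite sequence $\Pi=(M_1,M_2,\dots)$ of messages, each with a fixed sender, receiver and alphabet. A message is a function of its sender's $U_i$, of the messages that sender has received, and of $j$ if the sender is the federator. Entropies always refer to a fixed $j$, which we call *execution $j$*.

For a set $\mathcal B$ of parties, $\Pi_{\mathcal B}$ denotes the messages sent or received by its members, and $V_{\mathcal B}=(U_{\mathcal B},\Pi_{\mathcal B})$ is its view. Correctness means that $S^{(j)}$ is a function of $V_0$ in execution $j$.

**Privacy Guarantees.** The first three definitions are those of [1], stated for full views. Each must hold for every $j$.

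**Definition 1 (Data Privacy from Clients).** $I(Y;V_{\mathcal Z}\mid Y_{\mathcal Z})=0$ for all $\mathcal Z\subset[n]$ with $|\mathcal Z|\le z_s$.

**Definition 2 (Objective-Hiding).** For all $\mathcal Q\subset[n]$ with $|\mathcal Q|\le z_q$, the law of $V_{\mathcal Q}$ does not depend on $j$.

**Definition 3 (Data Privacy from Federator).** $I(Y;V_0\mid S^{(j)})=0$.

**Definition 4 (Data Privacy from a Colluding Federator).** $I(Y;V_{\mathcal Z\cup\{0\}}\mid Y_{\mathcal Z},S^{(j)})=0$ for all $\mathcal Z\subset[n]$ with $|\mathcal Z|\le z_s$.

The *cost* of a protocol is the total size of its messages. The *federator traffic* $D$ is the total size of those in $\Pi_0$. Let $C_{\rm sep}(\mathcal G)$ be the infimum of the cost over all $L$ and all correct protocols satisfying Definitions 1–3. Let $C_{\rm col}(\mathcal G)$ be the infimum when Definition 4 is required as well.

**Remark 1.** To meet Definition 3, [1] assumes randomness shared by the clients. Its size does not depend on $T$, so one client can distribute it without changing the limiting cost per objective.

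## IV. Problem Illustration

**Example 1.** Let $n=\rho=5$, $z_s=3$ and $z_q=1$. A client that does not know $j$ must release enough to determine each of its $T$ inputs (Lemma 3). Still, no three of the other four clients may learn anything. Consider one input $y$.

**Approach 1 (Keys Stay Among the Clients).** The owner sends four additive shares of $y$, one to each other client. This costs $4$ per input and $20$ per objective, which is also the sharing cost of [1] for these parameters.

**Approach 2 (Keys Go to the Federator).** The owner cuts $y$ into four quarters. It masks them with four evaluations of a random polynomial of degree at most two, and sends one masked quarter to each other client. It sends the three coefficients to the federator. Any three clients see uniform values, and so does the federator. This costs $7/4$ per input and $35/4$ per objective.

Theorems 1 and 2 show that both numbers are optimal in their respective models. When $z_q>1$, it can pay to add up the inputs before storing them redundantly. The general scheme therefore begins with a compression stage.

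## V. General Scheme

Grouping symbols lets us work over an extension $\mathbb F$ of $\mathbb F_q$ without changing any sum. Choose distinct $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\mathbb F$, and take $L$ large and suitably divisible. Polynomials may have vector coefficients.

We repeatedly use the following consequence of interpolation. A uniformly random polynomial of degree less than $u+v$, with prescribed values at $u\ge0$ of the $\beta_l$, takes independent uniform values at any $v$ of the $\alpha_i$.

*a) Compression Stage.* This stage is the only one that depends on the assignment.

**Definition 5 (Compression).** In a compression, each client $i$ draws fresh uniform keys and sends every other client one message, computed from $Y_i$ and those keys. These $n-1$ messages have a common size $b_i$, and the joint law of any $z_s$ of them does not depend on the value of $Y_i$. Each client $k$ then computes a *digest* $W_k$ of size $d_k$ from what it holds. The *type* of the compression is
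$$(b,d)=\frac1T\Big(\sum_i b_i,\ \sum_k d_k\Big).$$
The compression is *keyed* if the keys of client $i$ have size $z_sb_i$ and $S$ is a fixed linear function of the digests and keys. It is *closed* if $S$ is a fixed linear function of the digests alone.

This section uses three keyed compressions.

1. **Any assignment, type $(0,\rho)$.** Send nothing and let $W_k=Y_k$. This *trivial* compression is also closed.
2. **Any assignment, type $(\rho/n,1)$.** Cut each input into $n$ parts, and let $x_{i,k}$ list the $k$-th parts of the inputs of client $i$. Client $i$ draws a uniform polynomial $\kappa_i$ of degree less than $z_s$ and sends $x_{i,k}+\kappa_i(\alpha_k)$ to client $k$. For each $t$, client $k$ adds the entries it received for $t$, together with its own $k$-th part if it has one. The result is the $k$-th part of $S^{(t)}$ plus a linear function of the keys.
3. **Balanced assignment, type $\big(\frac{\rho-1}{n-1},1\big)$.** Proceed in the same way, but cut $Y_i^{(t)}$ into $\rho$ parts indexed by $k\in e_t$. Now $x_{i,k}$ has one entry for each $t$ with $i,k\in e_t$. By balance, its size is $T(\rho-1)/(n(n-1))$ for all $i\ne k$.

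The clients run a keyed compression and send their keys to the federator.

*b) Sharing Stage.* Client $k$ cuts $W_k$ into $r$ parts and forms the polynomial of degree less than $r$ that takes these values at $\beta_1,\dots,\beta_r$. It adds a uniform polynomial $\mu_k$ of degree less than $\min\{z_s,r\}$, and calls the result $G_k$. It sends $G_k(\alpha_i)$ to each client $i\ne k$, and $\mu_k$ to the federator.

Write $G=(G_1,\dots,G_n)$. There are public linear maps $\Gamma_{t,l}$ such that
$$\sum_l\Gamma_{t,l}\,G(\beta_l)=S^{(t)}+o^{(t)},\tag{1}$$
where the offset $o^{(t)}$ is a linear function of the keys and the $\mu_k$. The federator therefore knows $o^{(t)}$.

*c) Query Stage.* For each $(t,l)$, the federator draws a scalar polynomial $\varphi_{t,l}$ of degree at most $z_q$, uniformly subject to $\varphi_{t,l}(\beta_l)=\mathbf 1\{t=j\}$. It sends $\varphi_{t,l}(\alpha_i)$ to client $i$.

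Let $\lambda_{l,i}$ be the Lagrange coefficients for which $f(\beta_l)=\sum_i\lambda_{l,i}f(\alpha_i)$ whenever $\deg f<n$. Client $i$ computes
$$A_i=\sum_{t,l}\lambda_{l,i}\,\varphi_{t,l}(\alpha_i)\,\Gamma_{t,l}\,G(\alpha_i).$$
Since $\deg(\varphi_{t,l}G)\le z_q+r-1=n-1$, equation (1) gives $\sum_iA_i=S^{(j)}+o^{(j)}$.

*d) Reconstruction Stage.* Client $i$ cuts $A_i$ into parts $A_i[1],\dots,A_i[n]$ and draws a uniform polynomial $\omega_i$ of degree less than $z$. It sends $A_i[k]+\omega_i(\alpha_k)$ to each client $k\ne i$, and $\omega_i$ to the federator. Client $k$ sends $\sum_{i=1}^n\big(A_i[k]+\omega_i(\alpha_k)\big)$ to the federator, which removes the masks and the offset.

*e) Properties of the Scheme.*

**Proposition 1.** A keyed compression of type $(b,d)$ gives
$$C_{\rm sep}(\mathcal G)\le T\big[(n-1+z_s)\,b+(1+\gamma)\,d\big]+n+z.$$

*Proof.* Compression costs $T(n-1+z_s)b$. Sharing costs $Td\,(n-1+\min\{z_s,r\})/r=Td(1+\gamma)$. The number of query symbols does not depend on $L$, so their cost tends to zero. Reconstruction costs $(n-1)+z+1$.

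For Definition 1, let $|\mathcal Z|\le z_s$ and condition on all inputs and all earlier stages. In each of stages a), b) and d), the messages that an outside client sends to $\mathcal Z$ have a fixed law, and they are generated with that client's fresh coins. In stage b) with $z_s\ge r$, this holds because $G_k$ itself is uniform. The queries are independent of the clients' inputs and coins. Hence the law of $V_{\mathcal Z}$ given $Y$ depends only on $Y_{\mathcal Z}$.

For Definition 2, stages a) and b) do not involve $j$. Any $z_q$ clients receive uniform queries. Because $z\ge z_q$, they also receive fresh uniform values from the other clients in stage d).

For Definition 3, the federator's coins, the keys, the $\mu_k$ and the $\omega_i$ are jointly independent of $Y$. Together with $S^{(j)}$, they determine the rest of its view. ∎

**Theorem 1 (Non-Colluding Federator).** Let
$$c_{\rm sep}=\rho+\frac{(\rho-1)z_s}{n-1}+\gamma .$$

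1. Every assignment satisfies $\;Tc_{\rm sep}-\gamma\le C_{\rm sep}(\mathcal G)\le T(c_{\rm sep}+2)+2n$.
2. If $\mathcal G$ is balanced, or if $z_q=1$, then $C_{\rm sep}(\mathcal G)\le Tc_{\rm sep}+2n$.
3. If $\rho=n$ and $z_q\le z_s$, then $C_{\rm sep}(\mathcal G)=T(n+z_s)+(T-1)\gamma$.

*Proof.* The lower bound is proved in Appendix B. The bracket in Proposition 1 equals $c_{\rm sep}$ for the third compression, and also for the first when $z_q=1$. For the second, it exceeds $c_{\rm sep}$ by $(n-1+z_s)(n-\rho)/(n(n-1))<2$.

For part 3, run stages a)–c) on the $T-1$ differences $Y_i^{(t)}-Y_i^{(1)}$ with $t\ge2$. Let client $i$ add $Y_i^{(1)}$ to $A_i$ before stage d). The federator again obtains $S^{(j)}$, and the privacy proof is unchanged. Since $z=z_s$, the cost is $(T-1)c_{\rm sep}+n+z_s=Tc_{\rm sep}-\gamma$. ∎

## VI. Extension to a Colluding Federator

A federator that may collude cannot be given the keys. Assume $\bar r\ge1$, and change the scheme as follows.

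- Stage a) uses a closed compression and sends nothing to the federator.
- In stage b), client $k$ cuts $W_k$ into $\bar r$ parts. It draws $G_k$ uniformly among the polynomials of degree less than $r=\bar r+z_s$ that take these values at $\beta_1,\dots,\beta_{\bar r}$. It sends only the evaluations $G_k(\alpha_i)$. Then (1) holds with zero offsets, and stage c) is unchanged.
- In stage d), client $i$ cuts $A_i$ into $n-z$ parts. It draws $\omega_i$ uniformly among the polynomials of degree less than $n$ that take these values at $\beta_1,\dots,\beta_{n-z}$, and sends $\omega_i(\alpha_k)$ to client $k$. Client $k$ forwards $\sum_i\omega_i(\alpha_k)$, and the federator interpolates.

**Proposition 2.** If $\bar r\ge1$, a closed compression of type $(b,d)$ gives
$$C_{\rm col}(\mathcal G)\le T(n-1)\Big(b+\frac d{\bar r}\Big)+\frac{n^2}{n-z}.$$
The federator traffic tends to $n/(n-z)$ as $L\to\infty$.

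*Proof.* The costs are read off from the description, and Definitions 1 and 2 follow as in Proposition 1.

For Definition 4, extend $\mathcal Z$ to a set $\mathcal Z^*$ of $z$ clients. Give the coalition $\mathcal Z\cup\{0\}$ all values $\omega_i(\alpha_k)$ with $i\notin\mathcal Z$ and $k\in\mathcal Z^*$. As before, its coins and everything it receives from outside before the forwarding step are jointly independent of $Y$. The forwarded values are evaluations of $\sum_i\omega_i$. This polynomial is determined by $S^{(j)}$ and by its values at the $\alpha_k$ with $k\in\mathcal Z^*$, which the coalition knows. Definition 3 is the case $\mathcal Z=\emptyset$. ∎

The digests must now contain whatever is needed to cancel the keys. A client with few inputs should use few keys, yet the keys of all clients should add up to something short. The next lemma achieves both.

**Lemma 1.** If $m\ge2$, every complete assignment has a closed compression with
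$$d=\frac{n\pi}{m},\qquad (m-1)\,b+d=\rho.\tag{2}$$

*Proof.* It suffices to treat one copy of each $\rho$-set. We divide the inputs into blocks that use independent keys, and count sizes per symbol of $S$.

*Case $\rho>z_s$.* Here $\pi=1$. Put $a=\rho-z_s$. Cut each input for the set $e$ into equal pieces indexed by the pairs $(\mathcal K,k)$ with $\mathcal K\subset e$, $|\mathcal K|=z_s$ and $k\in e\setminus\mathcal K$. Working coordinatewise, we may treat each piece as one symbol.

There is one block for each $z_s$-set $\mathcal K$. Fix it and put $\mathcal H=[n]\setminus\mathcal K$. The pieces of this block are $y_i(J,k)$, where $J$ is an $a$-subset of $\mathcal H$, $k\in J$ and $i\in\mathcal K\cup J$. Write $s(J,k)=\sum_iy_i(J,k)$ for the $m\binom{m-1}{a-1}$ sums to be recovered.

Choose vectors $v_k\in\mathbb F^{m-1}$, $k\in\mathcal H$, any $m-1$ of which form a basis. The unit vectors and the all-ones vector will do. Let $E=\bigwedge^{a-1}\mathbb F^{m-1}$. For $I\subset\mathcal H$, let $v_I$ be the exterior product of the $v_k$ with $k\in I$, in increasing order. For each $k\in\mathcal H$, the vectors $v_{J\setminus\{k\}}$ with $J\ni k$ form a basis of $E$.

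Define $E_i=E$ for $i\in\mathcal K$, and $E_i=v_i\wedge\bigwedge^{a-2}\mathbb F^{m-1}$ for $i\in\mathcal H$. The latter space has dimension $\binom{m-2}{a-2}$, and is zero if $a=1$. Put $x_{i,k}=0$ for $k\in\mathcal K$, and
$$x_{i,k}=\sum_{J:\ k\in J,\ i\in\mathcal K\cup J}y_i(J,k)\,v_{J\setminus\{k\}}\qquad\text{for }k\in\mathcal H.$$
For $k\ne i$ we have $x_{i,k}\in E_i$. Indeed, if $i\in\mathcal H$, every set $J\setminus\{k\}$ in the sum contains $i$.

Client $i$ draws a uniform polynomial $\kappa_i$ of degree less than $z_s$ with coefficients in $E_i$. It sends $x_{i,k}+\kappa_i(\alpha_k)\in E_i$ to each $k\neq i$. Any $z_s$ of these messages are independent and uniform in $E_i$. With $\kappa=\sum_i\kappa_i$, the digest of client $k$ is
$$W_k=\sum_{i=1}^n x_{i,k}+\kappa(\alpha_k)\in E.$$
The digests of $\mathcal K$ are $z_s$ evaluations of $\kappa$, so they determine it. For $k\in\mathcal H$, we then obtain $\sum_{J\ni k}s(J,k)\,v_{J\setminus\{k\}}$, and hence every $s(J,k)$. The compression is therefore closed, with
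$$d=\frac nm,\qquad b=\frac{z_s\binom{m-1}{a-1}+m\binom{m-2}{a-2}}{m\binom{m-1}{a-1}}=\frac{z_s}m+\frac{a-1}{m-1}.$$
These values satisfy (2).

*Case $\rho\le z_s$.* We use induction on $\rho$, writing $b_\rho,d_\rho,\pi_\rho$. For $\rho=1$ we have $\pi_1=m/n$, and the trivial compression works.

For $\rho\ge2$, cut each input for $e$ into $\rho$ pieces indexed by $k\in e$. Place piece $k$ in the block labelled $e\setminus\{k\}$. The block of a $(\rho-1)$-set $\mathcal B$ then has $n-\rho+1$ sums, one for each $k\notin\mathcal B$.

In this block, for $i\in\mathcal B$ and $k\notin\mathcal B$, let $x_{i,k}$ be the piece of client $i$ for $\mathcal B\cup\{k\}$. For $k\in\mathcal B$, let $x_{i,k}=0$. Each $i\in\mathcal B$ draws a uniform $\kappa_i$ of degree less than $z_s$ and sends $x_{i,k}+\kappa_i(\alpha_k)$ to every $k\ne i$. Client $k$ stores $\sum_{i\in\mathcal B}(x_{i,k}+\kappa_i(\alpha_k))$, adding its own piece if $k\notin\mathcal B$.

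It remains to recover $\kappa=\sum_{i\in\mathcal B}\kappa_i$. The digests of $\mathcal B$ give $\rho-1$ of its values, so its top $z_s-\rho+1$ coefficients suffice. Regard the corresponding coefficients of $\kappa_i$ as the input of client $i$ to an auxiliary objective assigned to $\mathcal B$. The auxiliary objectives form a complete assignment of $(\rho-1)$-sets. Compress them by induction, in the same round and with fresh keys.

For every value of the auxiliary inputs, the auxiliary messages from one client to any $z_s$ others have the same law. They are therefore independent of its main messages to those clients, which are uniform. So we have a closed compression. Counting in one block gives
$$(n-\rho+1)\,b_\rho=\rho-1+(z_s-\rho+1)\,b_{\rho-1},$$
$$(n-\rho+1)\,d_\rho=n+(z_s-\rho+1)\,d_{\rho-1}.$$
Now (2) follows from the identities
$$(n-\rho+1)\pi_\rho=m+(z_s-\rho+1)\pi_{\rho-1},$$
$$(m-1)(\rho-1)+n+(z_s-\rho+1)(\rho-1)=\rho(n-\rho+1).\qquad∎$$

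**Theorem 2 (Colluding Federator).** If $z_s+z_q\ge n$, no correct protocol satisfies Definitions 1–4. Otherwise, let
$$c_{\rm col}=\frac{n-1}{m-1}\Big(\rho+\frac{z_q-1}{\bar r}\cdot\frac{n\pi}{m}\Big),\qquad \theta=\frac{n(n-1)}{m\bar r}.$$

1. Every assignment satisfies $\;Tc_{\rm col}-\theta\le C_{\rm col}(\mathcal G)<\infty$.
2. If $\mathcal G$ is complete, or if $z_q=1$, then $C_{\rm col}(\mathcal G)\le Tc_{\rm col}+n^2$.
3. If $\rho=n$ and $z_q\le z_s$, then $C_{\rm col}(\mathcal G)=(T-1)\,c_{\rm col}+n^2/m$.

*Proof.* The impossibility and the lower bounds are proved in Appendix C. For the upper bounds we apply Proposition 2. The trivial compression gives finiteness, and it gives part 2 when $z_q=1$. For the compression of Lemma 1, the relation $m-1-\bar r=z_q-1$ yields $(n-1)(b+d/\bar r)=c_{\rm col}$. Part 3 uses differences, as in Theorem 1. ∎

## VII. Comparison of the Two Models and to Earlier Schemes

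**Corollary 1.** Fix $n,\rho,z_s,z_q$ and let $T\to\infty$. Then $\min_{\mathcal G}C_{\rm sep}(\mathcal G)/T\to c_{\rm sep}$. If the $e_t$ are independent and uniform, then $C_{\rm sep}(\mathcal G)/T\to c_{\rm sep}$ almost surely. When $z_s+z_q<n$, the same statements hold for $C_{\rm col}$ and $c_{\rm col}$.

*Proof.* Almost surely, all but $o(T)$ of the objectives form a complete assignment. Treat the others by the trivial compression. The lower bounds hold for every assignment. ∎

For $z_s\ge1$ and $\bar r\ge1$, the two constants differ. Indeed, $\pi\ge m/n$ and $\bar r\le m-1<n-1$, so
$$c_{\rm col}\ge(\rho-1)\frac{n-1}{m-1}+\frac{n-1}{\bar r}>(\rho-1)\frac{n-1+z_s}{m-1+z_s}+\frac{n-1+z_s}{\bar r+z_s}=c_{\rm sep}.$$

When $z_s\ge1$, the scheme of Section V sends the federator keys for every objective. The next theorem shows that traffic of this order cannot be avoided.

**Theorem 3 (Limited Federator Traffic).** Consider any assignment and any correct protocol that satisfies Definitions 1–3 with federator traffic $D$.

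1. If $z_s+z_q<n$, the messages between clients have total size at least $Tc_{\rm col}-\theta D$.
2. If $z_s+z_q\ge n$, then $D\ge\pi T$.

The proof is in Appendix C. With Proposition 2 and Lemma 1, it shows that for $z_s+z_q<n$ the best limiting cost per objective under $D=o(T)$ is exactly $c_{\rm col}$. For $z_s\ge1$, every family of protocols with cost $Tc_{\rm sep}+o(T)$ has $D=\Omega(T)$.

**Remark 2.** In [1], the federator sends only queries that depend on $j$ and its coins. They follow all messages between clients and are not charged. Our lower bounds hold for such protocols even with free queries (Appendix C). In Theorem 3, $D$ can then be read as the download, which is the inverse of the PIR rate.

Table I compares the exact optima with the cost formulas of [1, Table I]. The star-product formula is minimized over the code dimension.

**Table I.** Total cost for $n=\rho=100$ and $T=20$, rounded to integers.

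| $(z_s,z_q)$ | Scheme of [1] | Star product [1], [8] | $C_{\rm col}$ | $C_{\rm sep}$ |
|---|---|---|---|---|
| $(5,5)$ | 4,354 | 2,278 | 2,107 | 2,102 |
| $(49,49)$ | 132,067 | 101,550 | 5,728 | 3,016 |
| $(94,5)$ | 198,100 | 207,500 | 64,367 | 3,900 |
| $(99,99)$ | not applicable | not applicable | $\infty$ | 5,861 |

## VIII. Conclusion

We determined the limiting cost per objective of objective-hiding aggregation for optimal and for random assignments, with and without a colluding federator. Excluding collusion saves little when few clients collude. It can save a factor of order $n$ when many do, and it decides feasibility when $z_s+z_q\ge n$. The gain requires federator traffic linear in $T$.

For an arbitrary fixed assignment with $z_q>1$, we do not determine the exact constant, although Theorem 1 locates it within an additive $2$ for a non-colluding federator. The full trade-off between client and federator traffic also remains open, as does the least input length needed to attain the optima.

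## Appendix

### A. Entropy Lemmas

Complements are taken in $\{0,\dots,n\}$. Let $X_{\mathcal B}$ denote the messages between $\mathcal B$ and $\mathcal B^c$. In a fixed execution, $V_{\mathcal B}$ is a function of $(U_{\mathcal B},X_{\mathcal B})$. Let $V_{\mathcal B}^{<\nu}$ consist of $U_{\mathcal B}$ and the messages of $\Pi_{\mathcal B}$ that precede $M_\nu$. We consider correct protocols satisfying Definitions 1 and 2, and begin with the standard rectangle property.

**Lemma 2.** Given any prefix $M_{<\nu}$, the variables $U_0,\dots,U_n$ are independent. Given $X_{\mathcal B}$, the views $V_{\mathcal B}$ and $V_{\mathcal B^c}$ are independent. In particular, a variable determined by each of these two views is determined by $X_{\mathcal B}$.

*Proof.* A prefix occurs exactly when each party, given its incoming messages in that prefix, produces its outgoing ones. This is a product condition on independent variables. The same argument applies to $\mathcal B$ and $\mathcal B^c$, each regarded as one party. Finally, a variable that is conditionally independent of itself is conditionally constant. ∎

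**Lemma 3.** In every execution, $Y$ is a function of $\Pi$. Moreover, $S$ is a function of $V_{\mathcal Q^c}$ for every set $\mathcal Q$ of at most $z_q$ clients.

*Proof.* Fix $t$ and let $\sigma=\sum_{i\in\mathcal Q\cap e_t}Y_i^{(t)}$, which is a function of $V_{\mathcal Q}$. In execution $t$, it is also a function of $V_{\mathcal Q^c}$, since that view determines $S^{(t)}$ and the other summands. By Lemma 2, there is a function $\psi_t$ with $\sigma=\psi_t(X_{\mathcal Q})$ almost surely in execution $t$.

This identity involves only $V_{\mathcal Q}$. By Definition 2, it holds in every execution. The second claim follows, and the first follows by taking singletons for $\mathcal Q$. ∎

Now let $\mathcal O$ be a set of parties containing the federator. Put $\mathcal H=\mathcal O^c$ and $N=|\mathcal H|$, and assume $N\ge2$. A message is *inside* a set if both its sender and its receiver belong to the set. For $1\le p\le N-1$, define
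$$\Phi_p=\sum_{\nu\text{ inside }\mathcal H}\mathbb E_{\mathcal P}\,H\big(M_\nu\mid V^{<\nu}_{\mathcal O\cup\mathcal P}\big),$$
where $\mathcal P$ is uniform among the $p$-subsets of $\mathcal H$ that contain the receiver of $M_\nu$ but not its sender.

For $\mathcal P\subset\mathcal H$, also put
$$f(\mathcal P)=\sum_{\nu:\ \mathcal H\setminus\mathcal P\to\mathcal P}H\big(M_\nu\mid V^{<\nu}_{\mathcal O\cup\mathcal P}\big).$$
Averaging over all $p$-subsets of $\mathcal H$ gives
$$\mathbb E f(\mathcal P)=\frac{p(N-p)}{N(N-1)}\,\Phi_p.\tag{3}$$

**Lemma 4.** The messages inside $\mathcal H$ have total size at least $\Phi_1$, and $\Phi_1\ge\dots\ge\Phi_{N-1}$. If $N-p\le z_q$, then
$$\Phi_p\ge H(\Pi\mid V_{\mathcal O})+\frac{N-p-1}{p}\,H(S\mid V_{\mathcal O}).\tag{4}$$

*Proof.* Entropy is at most size. An admissible uniform $(p+1)$-set arises from an admissible uniform $p$-set by adding a random client other than the sender. Conditioning reduces entropy, so $\Phi_p\ge\Phi_{p+1}$.

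For $i\in\mathcal H$, define
$$h_i=\sum_{\nu\text{ sent by }i}H(M_\nu\mid M_{<\nu}),\qquad w_i=\sum_{\nu:\ i\to\mathcal O}H(M_\nu\mid V_{\mathcal O}^{<\nu}).$$
Let $\mathcal P\subset\mathcal H$ and $\mathcal Q=\mathcal H\setminus\mathcal P$. We apply the chain rule in time order, noting that messages sent by $\mathcal O\cup\mathcal P$ contribute zero. Using Lemma 2 for the first relation, we obtain
$$H(\Pi\mid U_{\mathcal O\cup\mathcal P})=\sum_{i\in\mathcal Q}h_i,\qquad H(\Pi_{\mathcal O\cup\mathcal P}\mid U_{\mathcal O\cup\mathcal P})\le f(\mathcal P)+\sum_{i\in\mathcal Q}w_i.$$
The second relation is an equality for $\mathcal P=\emptyset$. Subtracting gives
$$H(\Pi\mid V_{\mathcal O\cup\mathcal P})\ge\sum_{i\in\mathcal Q}(h_i-w_i)-f(\mathcal P),\qquad \eta:=H(\Pi\mid V_{\mathcal O})=\sum_{i\in\mathcal H}(h_i-w_i).\tag{5}$$

Now let $|\mathcal Q|=s=N-p\le z_q$. The view $V_{\mathcal O\cup\mathcal P}$ contains every message that is not inside $\mathcal Q$, and it determines $S$ by Lemma 3. Therefore
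$$H(\Pi\mid V_{\mathcal O\cup\mathcal P})\le\sum_{\nu\text{ inside }\mathcal Q}H(M_\nu\mid M_{<\nu},V_{\mathcal O},S).\tag{6}$$
Summed over all $\nu$ inside $\mathcal H$, these terms give $H(\Pi\mid V_{\mathcal O},S)$. This equals $\eta-H(S\mid V_{\mathcal O})$, because $\Pi$ determines $S$.

Averaging (5) and (6) over $\mathcal P$ and using (3), we find
$$\frac sN\,\eta-\frac{ps}{N(N-1)}\,\Phi_p\le\frac{s(s-1)}{N(N-1)}\big(\eta-H(S\mid V_{\mathcal O})\big).$$
This rearranges to (4). ∎

**Lemma 5.** If $z_s\ge1$ and $\mathcal O=\{0\}$, then $H(\Pi\mid Y)\ge\dfrac{z_s}{n-1}\,\Phi_{z_s}$.

*Proof.* Put $g_\nu=H(M_\nu\mid M_{<\nu},Y)$. Let $g_{\rm f}$ and $g_{\rm c}$ be the sums of the $g_\nu$ over the messages sent by the federator and by the clients, respectively. Then $H(\Pi\mid Y)=g_{\rm f}+g_{\rm c}$.

For a set $\mathcal Z$ of $z_s$ clients, Definition 1 gives
$$H(\Pi_{\mathcal Z}\mid U_{\mathcal Z})=H(\Pi_{\mathcal Z}\mid U_{\mathcal Z},Y)\le H(\Pi\mid U_{\mathcal Z},Y)\le\sum_{\nu\text{ not sent by }\mathcal Z}g_\nu.$$
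On the other hand, the chain rule gives
$$H(\Pi_{\mathcal Z}\mid U_{\mathcal Z})=\sum_{\nu:\ \mathcal Z^c\to\mathcal Z}H(M_\nu\mid V_{\mathcal Z}^{<\nu})\ge f(\mathcal Z)+\sum_{\nu:\ 0\to\mathcal Z}g_\nu.$$
For a client's message, the inequality only adds conditioning. For a message of the federator, Lemma 2 gives
$$H(M_\nu\mid V_{\mathcal Z}^{<\nu})\ge H(M_\nu\mid M_{<\nu},U_{\mathcal Z})=H(M_\nu\mid M_{<\nu})\ge g_\nu.$$

Averaging over $\mathcal Z$ and using (3) yields
$$\frac{z_sm}{n(n-1)}\,\Phi_{z_s}+\frac{z_s}n\,g_{\rm f}\le g_{\rm f}+\frac mn\,g_{\rm c}.$$
Subtract $\frac{z_s}{n}g_{\rm f}$ and divide by $m/n$. ∎

### B. Proof of the Lower Bound in Theorem 1

Take $\mathcal O=\{0\}$ and $\eta=H(\Pi\mid V_0)$. Lemma 3 and Definition 3 give
$$\eta\ge H(Y\mid V_0)\ge\rho T-1,\qquad H(S\mid V_0)\ge T-1.$$
By Lemma 4 with $p=r$, the messages between clients have total size at least $\eta+(z_q-1)(T-1)/r$.

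By Lemma 2, $H(\Pi\mid\Pi_0)=H(\Pi\mid V_0)=\eta$. Since $\Pi$ determines $Y$,
$$D\ge H(\Pi_0)=H(\Pi)-\eta=\rho T+H(\Pi\mid Y)-\eta.$$
Adding the two bounds cancels $\eta$. The cost is therefore at least
$$\rho T+H(\Pi\mid Y)+\frac{z_q-1}{r}\,(T-1).\tag{7}$$

For $z_s=0$, this proves the claim. Otherwise, let $p=\max\{z_s,r\}$. Then $\Phi_{z_s}\ge\Phi_p$ and $n-p\le z_q$, so Lemmas 4 and 5 give
$$H(\Pi\mid Y)\ge\frac{z_s}{n-1}\Big(\rho T-1+\frac{n-p-1}{p}(T-1)\Big)=\frac{z_s(\rho-1)}{n-1}\,T+\frac{z_s}{p}\,(T-1).$$
Finally, $z_s/p+(z_q-1)/r=(\min\{z_s,r\}+z_q-1)/r=\gamma$. Hence (7) is at least $Tc_{\rm sep}-\gamma$. ∎

### C. Proof of the Lower Bounds in Theorems 2 and 3

For a set $\mathcal Z$ of $z_s$ clients, put $\mathcal O=\mathcal Z\cup\{0\}$, so that $N=m$. Let $\ell$ be an upper bound on $I(Y;V_{\mathcal O}\mid Y_{\mathcal Z})$ for all such $\mathcal Z$.

Under Definition 4, we may take $\ell=H(S^{(j)})=1$. Without it, we may take $\ell=D$. Indeed,
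$$I(Y;V_{\mathcal O}\mid Y_{\mathcal Z})=I(Y;V_{\mathcal Z}\mid Y_{\mathcal Z})+I(Y;\Pi_0\mid V_{\mathcal Z})+I(Y;U_0\mid V_{\mathcal Z},\Pi_0).$$
The first term vanishes by Definition 1, the second is at most $D$, and the third vanishes by Lemma 2.

For uniform $\mathcal Z$, we have $\mathbb E\,H(Y\mid Y_{\mathcal Z})=\rho Tm/n$ and $\mathbb E\,H(S\mid Y_{\mathcal Z})=\pi T$. Since $\Pi$ determines $Y$,
$$\mathbb E\,H(\Pi\mid V_{\mathcal O})\ge\frac{\rho Tm}{n}-\ell,\qquad \mathbb E\,H(S\mid V_{\mathcal O})\ge\pi T-\ell.\tag{8}$$

*Case $z_s+z_q\ge n$.* Here $|\mathcal H|\le z_q$, so $V_{\mathcal O}$ determines $S$ by Lemma 3. Then (8) gives $D\ge\pi T$. Next choose $t\ne j$, and choose $\mathcal Z$ to omit a member of $e_t$. The sum $S^{(t)}$ is uniform given $(Y_{\mathcal Z},S^{(j)})$, yet $V_{\mathcal O}$ determines it. So Definition 4 fails.

*Case $z_s+z_q<n$.* Apply Lemma 4 with $p=\bar r$ and average over $\mathcal Z$. A message between clients lies inside $\mathcal H$ with probability $m(m-1)/(n(n-1))$. By (8), these messages have total size at least
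$$\frac{n(n-1)}{m(m-1)}\Big(\frac{\rho Tm}{n}-\ell+\frac{z_q-1}{\bar r}(\pi T-\ell)\Big)=Tc_{\rm col}-\theta\ell.$$
Taking $\ell=1$ proves the lower bound in part 1 of Theorem 2. Taking $\ell=D$ completes the proof of Theorem 3.

*Part 3 of Theorem 2.* Let $\rho=n$. By Lemma 2, $S^{(j)}$ is a function of $\Pi_0$. By Definition 1, it is independent of $V_{\mathcal Z}$. The messages between the federator and $[n]\setminus\mathcal Z$ therefore have entropy at least $1$. Averaging gives $D\ge n/m$. Since $c_{\rm col}=n(n-1)/m+\theta$ for $\rho=n$, the cost is at least
$$Tc_{\rm col}-\theta+\frac nm=(T-1)\,c_{\rm col}+\frac{n^2}{m}.$$

*Free queries.* For a protocol as in Remark 2, condition on a value of $U_0$. The functional relations of Lemma 3 persist, and they are our only use of Definition 2. Definitions 3 and 4 persist because $U_0$ is independent of $Y$ and belongs to the views concerned. Definition 1 persists because the clients' inputs, coins and mutual messages are jointly independent of $U_0$. The queries are now constants. Every bound above uses the size of a message only as an upper bound on its entropy, so the queries contribute nothing. ∎
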